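# Width-aware Reductions of ASP to SAT – Which Branch Decompositions Make ASP Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answer Set Programming (ASP) and propositional satisfiability (SAT) are both tractable at bounded treewidth. SAT stays tractable under far more general width measures, and we determine how far ASP can follow. We consider every measure that rates the cuts of a branch decomposition of the signed incidence graph and satisfies three basic axioms. The decomposition is part of the input.

For each such measure we prove a dichotomy for tight, normal, head-cycle-free, and disjunctive programs. Either programs of any fixed width translate bijectively and in polynomial time into CNFs of logarithmic treewidth, or consistency is NP-hard at some fixed width. In the second case, some programs of that width with $N$ atoms and rules need treewidth $\Omega(\sqrt N)$ in every CNF encoding. An explicit finite list of matrix patterns decides which case holds.

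For measures that ignore signs, and unless P = NP, the limits of tractability are three kinds of matchings across a cut: induced matchings for SAT, uniquely restricted matchings for normal ASP, and arbitrary matchings, that is, treewidth, for disjunctive ASP. In particular, at bounded unsigned clique-width, answer sets of head-cycle-free programs can be counted in polynomial time, whereas disjunctive consistency is NP-complete for a sufficiently large bound.

## 1 Introduction

In Answer Set Programming (ASP), a problem is described by a logic program whose answer sets are the solutions. Deciding *consistency*, i.e., whether an answer set exists, is $\Sigma_2^P$-complete for disjunctive programs [7]. It is NP-complete for tight, normal, and head-cycle-free (HCF) programs, so classical complexity does not distinguish these three classes from SAT.

Structural parameters give a finer comparison. Hecher [11] reduced HCF programs of treewidth $k$ to formulas of treewidth $O(k\log k)$, and showed that this increase is necessary under the Exponential Time Hypothesis (ETH). He asked about further structural parameters, about bijective reductions, and about the hierarchy of program classes under reductions that respect width.

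Treewidth can reveal only part of the picture. All of these problems are polynomial at bounded treewidth, so they differ only in their dependence on the parameter. Moreover, recent preprints refute ETH, see [9]. SAT, however, is tractable far beyond treewidth, for instance at bounded clique-width [20] and on decompositions of bounded mim-width [18]. This raises the question of *which kinds of width make ASP tractable at all*.

We answer this question for all measures that evaluate the cuts of a given branch decomposition and satisfy the axioms of Definition 1. The following table shows some special cases. Here "P" holds for every fixed width, and "NP-c" means NP-complete for every sufficiently large fixed width.

| Width of the incidence graph | SAT | tight | normal, HCF | disjunctive |
|---|---|---|---|---|
| treewidth, signed clique-width | P [8] | P [2] | P [2] | P [2] |
| clique-width | P [20] | P | P | NP-c |
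| uniquely restricted matching width | P [18] | P | P | NP-c |
| signed mim-width | P [18] | P | NP-c | NP-c |
| mim-width | P [18] | NP-c | NP-c | NP-c |

**Contributions.** All results concern measures of this kind, and none of them uses ETH.

1. For each class of programs we give a finite list of *obstructions*. If a measure is unbounded on all of them, programs of fixed width reduce bijectively to CNFs of logarithmic treewidth. Their answer sets can then be counted in polynomial time.
2. If the measure is bounded on one obstruction, consistency is NP-hard at constant width, and CNF encodings can require treewidth $\Omega(\sqrt N)$. The latter bound is unconditional.
3. We determine when disjunctive consistency is $\Sigma_2^P$-complete and when it drops to NP. For SAT, normal programs, and disjunctive programs, we show that fixed-parameter tractability ends at signed clique-width, unless W[1]-hard problems are fixed-parameter tractable.
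4. Among measures that ignore signs, we identify the most general tractable one for each class, assuming P ≠ NP. For disjunctive ASP, treewidth is the only one up to equivalence.

**Related Work.** Dynamic programming for ASP along tree decompositions goes back to Jakl, Pichler, and Woltran [13]. The comparison with SAT under treewidth was refined in [12]. Bliem, Ordyniak, and Woltran [2] gave a fixed-parameter algorithm for signed clique-width and studied which signs it needs. Their work leaves open whether bounded unsigned clique-width gives polynomial time. Corollary 2 settles this.

For SAT, the positive side of our classification is due to Sæther, Telle, and Vatshelle [18], and W[1]-hardness for clique-width is from [16]. We use the covering argument of [18] and the technique of guessing what a subtree receives from outside [4]. Eiben et al. [6] used Ramsey theory to organize the width measures of unsigned graphs by forbidden patterns in cuts. We adopt that viewpoint for signed matrices and determine the effect of each pattern on ASP.

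## 2 Preliminaries

**Answer Set Programming (ASP).** A *program* $\Pi$ is a finite set of rules. A rule $r$ has a disjunctive head $H_r$, a positive body $B_r^+$, and a negative body $B_r^-$. As in [11], these sets of atoms are pairwise disjoint. A rule with an empty head is a *constraint*. The *reduct* $\Pi^M$ drops the rules with $B_r^-\cap M\ne\emptyset$ and deletes the remaining negative bodies. A set $M$ of atoms is an *answer set* if it is a minimal model of $\Pi^M$.

The positive dependency graph has an arc from each atom of $B_r^+$ to each atom of $H_r$. A program is *tight* if this graph is acyclic, *HCF* if no two atoms of one head lie in the same strongly connected component, and *normal* if all heads have at most one atom. The class of all programs is called *disjunctive*.

A rule $r$ *supports* $a$ in $M$ if $B_r^+\subseteq M$, $B_r^-\cap M=\emptyset$, and $H_r\cap M=\{a\}$.

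**Proposition 1 ([1]).** *A model $M$ of an HCF program is an answer set if and only if there is $\ell\colon M\to\mathbb N$ such that every $a\in M$ is supported by a rule $r$ with $\ell(b)<\ell(a)$ for all $b\in B_r^+$.*

We treat CNFs as a fifth class by writing clauses as constraints. The *solutions* of a CNF are its classical models, and the solutions of a program are its answer sets. An *encoding* of $\Pi$ is a CNF whose models, restricted to the atoms of $\Pi$, are exactly the solutions. It is *bijective* if every solution has exactly one extension to a model. Its treewidth is that of its primal graph. Given a tree decomposition of width $t$, its models can be counted in time $2^{O(t)}$ times a polynomial [19].

**Branch Decompositions and Width Measures.** Let $V$ be the set of atoms and rules of $\Pi$, called *vertices*, and let $N=|V|$. The *matrix* of $\Pi$ has a row for each rule and a column for each atom. Its entry at $(r,a)$ is h, p, or n if $a$ lies in $H_r$, $B_r^+$, or $B_r^-$, respectively, and 0 otherwise.

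A *decomposition* is a tree with leaf set $V$ whose inner nodes have degree three. Each edge splits $V$ into two *sides*. The *cut matrix* of a side $X$ is the submatrix given by the rules outside $X$ and the atoms in $X$. Every order of $V$ yields a *linear* decomposition, whose sides are the prefixes, the singletons, and their complements.

**Definition 1.** A *width measure* is a function $\mu$ from matrices over {0, h, p, n} to $\mathbb N$ with the following properties.

- **(W1)** Deleting or permuting rows or columns does not increase $\mu$.
- **(W2)** $\mu$ is bounded on zero matrices and on matrices with a single row or a single column.
- **(W3)** There is a computable $g$ such that $\mu(A)\le g(k)$ whenever the rows, or the columns, of $A$ can be split into two parts of measure at most $k$.

The *$\mu$-width* of a decomposition is the largest measure of one of its cut matrices.

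**Example 1.** View the non-zero entries of a matrix as a bipartite graph. A square matrix is *triangular* if its diagonal entries are non-zero and all entries above them are zero. The following are width measures.

- The size mm of a largest matching gives incidence treewidth, up to a constant factor [21].
- The number of distinct rows gives signed clique-width, up to a function.
- The GF(2)-rank, after replacing non-zero entries by 1, gives unsigned clique-width, up to a function [17].
- The size urm of a largest triangular submatrix, up to permutations, is the size of a largest *uniquely restricted matching* [10].
- The size mim of a largest induced matching gives mim-width, up to a factor of two [21]. Applying mim to each sign separately and taking the maximum gives what we call *signed mim-width*.

**Patterns.** A *pattern* $P=\langle\alpha\beta\gamma\rangle$ is a triple of symbols. The $m\times m$ matrix $P_m$ has $\alpha$ below the diagonal, $\beta$ on it, and $\gamma$ above it. A measure $\mu$ *admits* $P$ if $\mu(P_m)$ is bounded independently of $m$.

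**Example 2.** The rules $b_i\leftarrow a_1,\dots,a_i$ form the pattern ⟨pp0⟩ with the atoms $a_j$. The rules $a_i\leftarrow a_1,\dots,a_{i-1}$ form ⟨ph0⟩. The measure mim admits both, its signed version admits only the first, and urm admits neither.

The next lemma is standard, cf. [5]. Containment is up to permuting rows and columns. A proof is given in Appendix A.

**Lemma 1 (Unavoidable patterns).** *For every $m\ge2$ there is an $R$ such that:*

*(a) every $R\times R$ matrix has a principal submatrix of the form $\langle\alpha\beta\gamma\rangle_m$;*

*(b) every matrix with $R$ distinct columns contains some $\langle\alpha\beta\gamma\rangle_m$ with $\beta\ne\gamma$.*

*Moreover, (c) $\langle\alpha\beta\gamma\rangle_{2m}$ contains $\langle\alpha\alpha\gamma\rangle_m$ and $\langle\gamma\gamma\alpha\rangle_m$.*

**Definition 2.** The *obstructions* of the five classes are as follows.

| Class | Obstructions |
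|---|---|
| CNF | ⟨0p0⟩, ⟨0n0⟩ |
| tight | ⟨0p0⟩, ⟨0n0⟩, ⟨0h0⟩, ⟨ph0⟩ |
| normal, HCF | ⟨0p0⟩, ⟨0n0⟩, ⟨0h0⟩, ⟨pp0⟩ |
| disjunctive | ⟨0n0⟩, ⟨hnh⟩, and all non-constant patterns without n |

**Theorem 1 (Classification).** *Let $\mu$ be a width measure and let $\mathcal C$ be one of the five classes.*

*(a) Suppose that $\mu$ admits no obstruction of $\mathcal C$, and fix any $k$. Given $\Pi\in\mathcal C$ and a decomposition of $\mu$-width at most $k$, one can compute in polynomial time a bijective encoding of $\Pi$, together with a tree decomposition of width $O(\log N)$. Hence solutions can be counted in polynomial time.*

*(b) Suppose that $\mu$ admits an obstruction of $\mathcal C$. Then, for some $k$, consistency is NP-hard for members of $\mathcal C$ given with a linear decomposition of $\mu$-width at most $k$. For infinitely many such members, every encoding has treewidth $\Omega(\sqrt N)$.*

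Section 3 proves part (a), and Section 4 proves part (b).

## 3 Width-Aware Reductions to SAT

A cut of small measure may be crossed by the rules of many atoms, so we cannot store the truth values or the derivation order of these atoms. Instead, we store their combined effect on the other side. We show that solutions have only polynomially many different effects.

### 3.1 Decomposition-guided Reduction

A *scheme* gives each vertex a set of polynomially many labels, where the label of an atom determines its truth value. It also assigns to each side $X$ a *signal* $\sigma_X$ that depends only on the labels in $X$. We require the following, with all computations taking time polynomial in $N$ and $L$.

- **(S1)** The signal of $\{v\}$ can be computed from the label of $v$. If a side $X$ splits at a node into sides $X_1,X_2$, then $\sigma_X$ can be computed from $\sigma_{X_1}$ and $\sigma_{X_2}$.
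- **(S2)** Each vertex $v$ has a test on its label and $\sigma_{V\setminus\{v\}}$. A labeling is *valid* if it passes all tests.
- **(S3)** For each side $X$, one can compute a list of at most $L$ signals that contains $\sigma_X$ for every valid labeling.

**Lemma 2 (Treewidth-awareness).** *From a scheme one can compute, in time polynomial in $N$ and $L$, a CNF with a tree decomposition of width $O(\log(NL))$. Its models correspond bijectively to the valid labelings and agree with them on the truth values of the atoms.*

*Proof.* Take one variable per vertex, ranging over its labels, and one per side, ranging over its list. At each inner node, impose the three equations of (S1). At each leaf, impose the equation of (S1) and the test. If the leaf is an atom, tie its truth value to its label.

By induction on $|X|$, the equations force the variable of $X$ to equal $\sigma_X$. By (S2) and (S3), the satisfying assignments therefore correspond bijectively to the valid labelings.

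Write all variables in binary. The constraint at a node involves $O(\log(NL))$ bits, and we express it by one clause per forbidden assignment. These bits form the bag of the node. Each bit occurs in one bag or in two adjacent bags. ∎

We also use the following observation from [18].

**Lemma 3 (Covering).** *If a matrix has no induced matching larger than $t$, then every set of rows has a subset of at most $t$ rows with the same set of non-zero columns.*

*Proof.* In a minimal such subset, each row has a non-zero column in which the other rows are zero. These entries form an induced matching. ∎

### 3.2 Head-Cycle-Free, Normal, and Tight Programs

Let $\Pi$ be HCF. We use canonical levels, as in Janhunen's bijective translation [14]. Each atom $a$ is labeled by a level $\ell(a)\in\{0,\dots,N\}$, and $M$ denotes the set of atoms of positive level. Each rule is labeled either by a head atom, which it *claims*, or by $\bot$.

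Let $\lambda_X(r)$ be the largest level in $B_r^+\cap X$, or 0 if this set is empty. A side $X$ *settles* a rule $r\notin X$ if one of the following holds:

1. $B_r^+\cap X\not\subseteq M$ or $B_r^-\cap X\cap M\ne\emptyset$;
2. $|H_r\cap X\cap M|\ge2$;
3. $H_r\cap X\cap M=\{a\}$ and $\ell(a)\le\lambda_X(r)$.

Otherwise $r$ is *open*. The *record* of an open rule consists of $\lambda_X(r)$ and, if $r$ has a true head atom in $X$, that atom with its level. The signal $\sigma_X$ consists of the open rules with their records, and of the set $S_X$ of atoms outside $X$ that are claimed by rules in $X$.

A settled rule stays settled when $X$ grows. For a rule that is open for both $X_1$ and $X_2$, the two records determine its status and its record for $X$. Also, $S_X=(S_{X_1}\cup S_{X_2})\setminus X$. Thus (S1) holds.

The tests are as follows, where $\lambda(r)=\lambda_{V\setminus\{r\}}(r)$.

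- An atom passes if it is false or claimed.
- A rule $r$ passes if it is settled by $V\setminus\{r\}$ and claims nothing. It also passes if it is open, has a true head atom $a$ with $\ell(a)=\lambda(r)+1$, and claims $a$.

**Lemma 4 (Correctness).** *The map from a labeling to its set $M$ is a bijection between valid labelings and answer sets.*

*Proof.* The claims of a valid labeling are determined by its levels. The levels extend to a valid labeling exactly if $M$ is a model and
$$\ell(a)=1+\min\{\lambda(r): r\text{ supports }a\text{ in }M\}\qquad\text{for all }a\in M. \tag{1}$$
Indeed, the violated rules are the open rules without a true head atom. The test of a rule supporting $a$ requires $\ell(a)\le\lambda(r)+1$, and the test of $a$ requires equality for one such rule.

By Proposition 1, a model satisfying (1) is an answer set. Conversely, let $M$ be an answer set. Derive atoms in rounds, where $a$ is derived once the positive body of a rule supporting $a$ has been derived. By Proposition 1, all of $M$ is derived, and the round numbers satisfy (1). By induction on $j$, every solution of (1) gives level $j$ to exactly the atoms first derived in round $j$. Hence the levels are unique. ∎

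Call a matrix *Horn* if it has no entry n and at most one entry h per row. The next lemma shows that only a few levels matter across a cut.

**Lemma 5 (Few signals).** *Suppose that no cut matrix has an induced matching or a triangular Horn submatrix of size greater than $t$. Then (S3) holds with $L=(N+1)^{7t}$.*

*Proof.* Fix a valid labeling and a side $X$. We describe $\sigma_X$ by at most $7t$ atoms, rules, and levels. Decoding all such descriptions gives the list.

*Truth values.* Let $Z$ be the set of atoms of $X$ that occur in open rules. By Lemma 3, at most $t$ open rules cover $Z$. For an open rule $r$, its true atoms in $X$ are those of $B_r^+\cap X$ and at most one head atom. So at most $t$ rules and $t$ atoms determine both $Z$ and $M\cap Z$.

Let $U$ be the set of rules outside $X$ whose atoms in $X$ all lie in $Z$ and which satisfy neither Condition 1 nor Condition 2. The set $U$ is determined by $Z$ and $M\cap Z$, and it contains all open rules. The submatrix with rows $U$ and columns $M\cap Z$ is Horn.

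*Levels.* Sort these columns by increasing level, breaking ties arbitrarily. Let $K_1$ be the set of columns that are the last non-zero column of some row. Choosing one such row for each of them gives a triangular submatrix, so $|K_1|\le t$. Delete $K_1$ and define $K_2$ in the same way. Then $K=K_1\cup K_2$ has at most $2t$ elements and contains the last two non-zero columns of every row.

Now lower the levels of all atoms in $(M\cap Z)\setminus K$ to 1. We claim that no rule $r\in U$ changes its status or record. Its row has at most one h, so its last p, if any, lies in $K$. Thus $\lambda_X(r)$ is unchanged. If its true head atom in $X$ lies in $K$, that level is unchanged too. If this atom lies outside $K$, a positive body atom comes later, so Condition 3 holds both before and after the change. Hence $K$ and its levels determine the open rules and their records.

*Claims.* List $S_X$ as $a_1,\dots,a_s$ by increasing level, and let $r_i\in X$ claim $a_i$. All $a_j$ are true and $r_i$ supports $a_i$. So the submatrix on these rules and atoms is Horn and has h on its diagonal. For $j>i$ we have $\ell(a_j)\ge\ell(a_i)>\lambda(r_i)$, so $a_j$ does not occur in $r_i$. The submatrix is therefore triangular. It lies in the cut matrix of $V\setminus X$, so $s\le t$. ∎

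*Proof of Theorem 1(a) for HCF and normal programs.* By (W1), there is an $m\ge2$ such that no matrix of measure at most $k$ contains $P_m$ for an obstruction $P$. Induced matchings then have size less than $3m$.

By Lemma 1(a), a sufficiently large triangular Horn matrix contains $\langle\alpha\beta0\rangle_{2m}$ with $\alpha\in\{0,\mathrm p\}$ and $\beta\in\{\mathrm p,\mathrm h\}$. For $\alpha=0$ this is an obstruction. For $\alpha=\mathrm p$ it contains $\langle\mathrm{pp}0\rangle_m$ by Lemma 1(c). So Lemma 5 applies with a constant $t$, and Lemmas 2 and 4 give the encoding. ∎

*Proof of Theorem 1(a) for tight programs and CNFs.* For tight programs, replace levels by truth values. Drop Condition 3 and the requirement $\ell(a)=\lambda(r)+1$. Valid labelings now correspond to the models in which every true atom is supported. These are the answer sets, by Proposition 1 with a topological order of the dependency graph.

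The first step in the proof of Lemma 5 now determines the open rules and their records. It uses only the bound on induced matchings. In the last step, list $S_X$ in topological order. This again gives a triangular Horn matrix with h on the diagonal. Its size is bounded by Lemma 1(a), since $\mu$ admits neither ⟨0h0⟩ nor ⟨ph0⟩.

For CNFs, also drop the tests at atoms. There are no claims, and there are no entries h. ∎

### 3.3 Disjunctive Programs

Without head-cycle-freeness, levels no longer characterize answer sets. We track smaller models of the reduct instead, as in [2, 13].

*Proof of Theorem 1(a) for disjunctive programs.* First, there is a constant $t$ such that all cut matrices have the following properties.

- **(D1)** Every submatrix without n has at most $t$ distinct columns.
- **(D2)** After replacing h by 0, every induced matching has size at most $t$.

Property (D1) follows from Lemma 1(b). If (D2) failed for every $t$, then by Lemma 1(a), $\mu$ would admit some $\langle\alpha\beta\gamma\rangle$ with $\alpha,\gamma\in\{0,\mathrm h\}$ and $\beta\in\{\mathrm p,\mathrm n\}$. For $\alpha=\gamma$ this is an obstruction. Otherwise $\mu$ admits the obstruction ⟨hh0⟩ by Lemma 1(c).

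*Signals.* Label the atoms by truth values, let $M$ be the set of true atoms, and give all rules one fixed label. A set $J\subseteq M\cap X$ *satisfies $r$ within $X$* if
$$B_r^+\cap X\not\subseteq J,\qquad\text{or}\qquad B_r^-\cap X\cap M\neq\emptyset,\qquad\text{or}\qquad H_r\cap J\ne\emptyset.$$
Let $D_X(J)$ be the set of rules outside $X$ that $J$ does not satisfy within $X$. Define
$$\mathcal D_X=\{D_X(J):J\subseteq M\cap X\},\qquad \sigma_X=\bigl(D_X(M\cap X),\mathcal D_X\bigr).$$
Property (S1) holds because $D_X(J)=D_{X_1}(J\cap X_1)\cap D_{X_2}(J\cap X_2)$. A rule $r$ passes if $D_{V\setminus\{r\}}(M)=\emptyset$, and atoms always pass. So the valid labelings are the models of $\Pi$.

*Lists.* Let $U$ be the set of rules outside $X$ whose body literals over $X$ are all true. Let $Z$ be the set of their body atoms in $X$. By (D2) and Lemma 3, the bodies of at most $t$ rules of $U$ cover $Z$. These rules determine $Z$ and $M\cap Z$, and therefore $U$.

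The submatrix with rows $U$ and columns $M\cap X$ has no n. By (D1), its columns fall into at most $t$ classes of equal columns. The set $D_X(J)\subseteq U$ depends only on which classes meet $J$ and which meet $(M\cap X)\setminus J$. Hence $U$ and up to two representatives per class determine $\sigma_X$. This gives (S3) with $L=(N+1)^{3t}$, and it shows $|\mathcal D_X|\le4^t$.

*Minimality.* Root the decomposition at an edge. Let $X$ be a side below the root, with complement $Y$. Let $Q_X$ consist of the triples $(D,E,\varepsilon)\in\mathcal D_X\times\mathcal D_Y\times\{0,1\}$ for which there is a $J\subseteq M\cap X$ such that

- $D=D_X(J)$,
- $J$ satisfies every rule of $E$ within $X$, and
- $\varepsilon=1$ exactly if $J\ne M\cap X$.

At a leaf, $Q_X$ is computed directly from the label and the signals. Suppose that $X$ splits into $X_1,X_2$, and let $E\in\mathcal D_Y$. Then $(D,E,\varepsilon)\in Q_X$ if and only if there are $(D_i,E_i,\varepsilon_i)\in Q_{X_i}$ with
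$$D=D_1\cap D_2,\qquad E_1=E\cap D_2,\qquad E_2=E\cap D_1,\qquad \varepsilon=\varepsilon_1\vee\varepsilon_2.$$
Indeed, a rule of $E\cap X_1$ has to be satisfied within $X_1$ exactly if it lies in $D_2$. The set $E\cap D_2$ belongs to $\mathcal D_{Y\cup X_2}$, and the situation for $X_2$ is symmetric.

Let $X,Y$ be the sides of the root edge. A proper subset of $M$ is a model of $\Pi^M$ if and only if there are $(D,E,\varepsilon)\in Q_X$ and $(E,D,\varepsilon')\in Q_Y$ with $\varepsilon\vee\varepsilon'=1$.

Add variables for the sets $Q_X$ to the construction of Lemma 2. Impose the recurrence, and forbid such a pair at the root. Given the signals, each $Q_X$ has constantly many possible values, and its actual value is determined by $M$. We obtain a bijective encoding of treewidth $O(\log N)$. ∎

## 4 Why Every Obstruction Causes Hardness

We show that each obstruction lets a program compare two long bit strings across a cut. A truth assignment can then be copied along a linear decomposition and tested against one clause at a time.

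### 4.1 Layouts and Comparators

**Definition 3.** A *$(P,d)$-layout* partitions the vertices into a sequence of *layers*. Each layer consists of at most $d$ *hubs* and a sequence of *cells*, each with at most $d$ vertices. Any two consecutive layers have at most $d$ *blocks*, which are submatrices of the form $P_m$ on vertices of these two layers. No rule is a row of two blocks. Every non-zero entry outside the blocks joins

- two vertices in the same cell or in consecutive cells of one layer, or
- a hub and a vertex in the same or an adjacent layer.

**Lemma 6 (Width of layouts).** *If $\mu$ admits $P$, then a $(P,d)$-layout yields a linear decomposition whose $\mu$-width is bounded by a computable function of $d$.*

*Proof.* List the layers in order. Within each layer, list the hubs and then the cells. Singletons and their complements are covered by (W2).

Consider a prefix ending in layer $j$, and the cut matrix of this prefix or of its complement. Remove the hubs of layers $j-1,j,j+1$, and the cell in which the prefix ends, if any. This removes at most $4d$ rows and columns. All remaining non-zero entries lie in at most $2d$ blocks.

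Split the remaining rows according to their block. Split each part into the columns of its block and the other columns. The cut matrix is thus divided into $O(d)$ pieces, each of which is a single row, a single column, a zero matrix, or a submatrix of some $P_m$. These pieces have bounded measure, and we apply (W3) $O(d)$ times. ∎

A *comparator* is a program with input atoms $x_1,\dots,x_m,y_1,\dots,y_m$ that occur in no head. After a set $I$ of inputs is added as facts, it must be consistent exactly if $x_i\in I$ implies $y_i\in I$ for every $i$.

We say that a pattern $P$ *has comparators* if, for some constant $d$, we can construct them in polynomial time together with a $(P,d)$-layout of two layers. Each layer has $m$ cells, with $x_i$ in left cell $i$ and $y_i$ in right cell $i$.

**Lemma 7 (Normal comparators).** *The patterns ⟨0p0⟩, ⟨0n0⟩, ⟨0h0⟩, and ⟨ph0⟩ have comparators that are tight and normal. The pattern ⟨pp0⟩ has normal comparators.*

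*Proof.* Besides the inputs, the cells contain the following atoms and rules.

| $P$ | Left cell $i$ | Right cell $i$ |
|---|---|---|
| ⟨0p0⟩ | none | $\leftarrow x_i,\neg y_i$ |
| ⟨0n0⟩ | $\leftarrow x_i,\neg y_i$ | none |
| ⟨0h0⟩ | $a_i\leftarrow x_i$ | atom $a_i$; $\ \leftarrow a_i,\neg y_i$ |
| ⟨ph0⟩ | atom $a_i$; $\ a_i\leftarrow\neg x_i$; $\ \leftarrow\neg a_i$ | $a_i\leftarrow a_1,\dots,a_{i-1},y_i$ |
| ⟨pp0⟩ | atom $a_i$; $\ a_i\leftarrow\neg x_i$; $\ a_i\leftarrow b_1,\dots,b_i$; $\ \leftarrow\neg a_i$ | atom $b_i$; $\ b_i\leftarrow y_i$; $\ b_i\leftarrow a_1,\dots,a_i$ |

The entries between the layers form one block, or two blocks in the last case. The first three programs state the implications directly.

In the last two programs, all $a_i$ must be derived. If all implications hold, then by induction on $i$ every $a_i$, and every $b_i$, is derived. Now suppose that $x_i\in I$ and $y_i\notin I$. For ⟨ph0⟩, no rule can derive $a_i$. For ⟨pp0⟩, each of $a_i$ and $b_i$ can be derived only from the other. ∎

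### 4.2 Disjunctive Comparators

For the remaining obstructions, we first transmit a single index across the cut. The minimality check then quantifies over this index.

A *selector* consists of atoms $u_1,\dots,u_m$ with the clauses $u_1$ and $u_{j+1}\to u_j$. Its *value* is the largest $i$ for which $u_i$ is true. We read $u_{m+1}$ as false and place $u_j$ in cell $j$.

Read row $j$ of $P_m$ as a clause $R_j$ over atoms $c_1,\dots,c_m$. An entry p gives a negative literal, and an entry h or n gives a positive literal. Call $P$ *clausal* if it is $\langle\alpha\alpha\delta\rangle$ or $\langle\alpha\delta\alpha\rangle$, where $\alpha\ne0$, $\delta\ne\alpha$, and $\{\alpha,\delta\}\ne\{\mathrm h,\mathrm n\}$. In that case, $\delta$ gives either no literal or the complement of the literal given by $\alpha$.

**Lemma 8 (Links).** *Let $P$ be clausal, and let $u,v$ be selectors in adjacent layers. There is a set of clauses over $u$, $v$, and fresh atoms $c_1,\dots,c_m$ that can be satisfied exactly if the value of $u$ is at most the value of $v$. It consists of the clauses $R_j\vee v_j$ and of constantly many clauses over $c_l,u_l,u_{l+1}$ for each $l$.*

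*Proof.* For each $i$, define an assignment $\tau_i$ to the fresh atoms. For $\langle\alpha\alpha\delta\rangle$, make the $\alpha$-literal of $c_l$ true exactly if $l>i$. For $\langle\alpha\delta\alpha\rangle$, make it true exactly if $l=i$. In both cases, $\tau_i$ falsifies $R_i$ and satisfies every $R_j$ with $j>i$.

Let $i$ be the value of $u$. The atoms $u_l,u_{l+1}$ determine whether $l<i$, $l=i$, or $l>i$. So clauses over $c_l,u_l,u_{l+1}$ can enforce $\tau_i$. The clause $R_i\vee v_i$ then forces $v_i$. Conversely, if $v_i$ is true, then $v_j$ holds for all $j\le i$ and $R_j$ holds for all $j>i$. ∎

We call these clauses a *link from $u$ to $v$*. The atom $c_l$ and the clauses defining it go into the cell of $u_l$. The clause $R_j\vee v_j$ goes into the cell of $v_j$.

**Lemma 9 (Disjunctive comparators).** *The pattern ⟨hnh⟩ and all clausal patterns without n have comparators.*

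*Proof.* We use the saturation technique of Eiter and Gottlob [7]. To *saturate* a set $\psi$ of clauses, write each clause as a rule, with its positive literals in the head and the atoms of its negative literals in the positive body. Add a fresh atom $w$ to every head. Then add $z\leftarrow w$ for every atom $z$ of $\psi$, and the constraint $\leftarrow\neg w$. The atom $w$ and this constraint are hubs.

*Clausal patterns without n.* Let $\psi$ consist of a left selector $u$, a right selector $v$, and links in both directions. Saturate $\psi$. Since $P$ has no n, each link gives a block $P_m$. For each $j$, add to left cell $j$ and right cell $j$, respectively, the rules
$$w\vee u_{j+1}\leftarrow u_j,\neg x_j, \tag{2}$$
$$w\vee v_{j+1}\leftarrow v_j,y_j. \tag{3}$$

For an input $I$, the only possible answer set $M$ consists of $I$, $w$, and all atoms of $\psi$. It is a model. A smaller model of the reduct contains $I$ and omits $w$. It therefore satisfies $\psi$, so both selectors have the same value $i$. Rule (2) then requires $x_i\in I$, and Rule (3) requires $y_i\notin I$. Conversely, every such $i$ yields a smaller model. Hence $M$ is an answer set exactly if all implications hold.

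*The pattern ⟨hnh⟩.* Left cell $i$ contains an atom $a_i$ and the rules
$$a_i\leftarrow w,x_i,\qquad w\leftarrow a_i,\qquad \leftarrow a_i,\neg x_i.$$
The right layer contains a saturated selector $v$, Rules (3), and for each $j$ the rule
$$w\vee v_{j+1}\vee\bigvee_{l\ne j}a_l\leftarrow v_j,\neg a_j. \tag{4}$$
Rules (4) and the atoms $a_l$ form the block.

The only possible answer set $M$ consists of $I$, $w$, all $v_j$, and those $a_i$ with $x_i\in I$. It is a model. A smaller model of the reduct omits $w$, and hence all $a_l$. It gives $v$ some value $i$, and $y_i\notin I$ by Rule (3). Rule (4) for $j=i$ must be absent from the reduct, which means $x_i\in I$. Conversely, for every such $i$, the set $I\cup\{v_1,\dots,v_i\}$ is a smaller model. ∎

### 4.3 Reducing from SAT

*Proof of Theorem 1(b).* We first check that $\mu$ admits a pattern $P$ with comparators in $\mathcal C$. This needs an argument only for a non-constant pattern $\langle\alpha\beta\gamma\rangle$ without n. If $\alpha=\gamma=0$, Lemma 7 applies. If $\alpha=\gamma\ne0$, the pattern is clausal. If $\alpha\ne\gamma$, then $\mu$ admits a clausal pattern without n by Lemma 1(c).

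*NP-hardness.* Let $\varphi$ be a CNF with variables $z_1,\dots,z_m$ and $q$ non-tautological clauses. We build $q$ layers. Cell $i$ of layer $j$ contains atoms $z_i^j,\bar z_i^j$ and the guessing rules
$$z_i^j\leftarrow\neg\bar z_i^j,\qquad \bar z_i^j\leftarrow\neg z_i^j.$$
The $j$-th clause, written as a constraint on the atoms $z_i^j$, is a hub of layer $j$. Between layers $j$ and $j+1$ we place two comparators with fresh internal atoms. One enforces $z_i^j\to z_i^{j+1}$ for all $i$, and the other enforces $\bar z_i^j\to\bar z_i^{j+1}$.

By the splitting theorem [15], the comparators can be evaluated separately after the guesses. They force all layers to carry the same assignment. So the answer sets, restricted to the atoms $z_i^1$, are exactly the models of $\varphi$.

For the class CNF, the comparators already consist of clauses over the inputs. We replace the guessing rules by two clauses expressing that $z_i^j$ and $\bar z_i^j$ differ.

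In all cases, the result belongs to $\mathcal C$, has $O(mq)$ vertices, and has a $(P,d)$-layout with constant $d$. Lemma 6 gives NP-hardness at constant width.

*Treewidth of encodings.* We use a standard fooling argument, cf. [3]. Let $G$ be a cubic expander on $m$ vertices, and let $\varphi$ have the clause $u\vee v$ for each edge $uv$. The construction above has $N=O(m^2)$. Let $F$ be an encoding of it with treewidth $t$, and identify the vertices of $G$ with the atoms $z_i^1$.

The variables of $F$ have a partition $A,S,B$ such that $|S|\le t+1$, no clause meets both $A$ and $B$, and each of $A,B$ contains at most $2m/3$ vertices of $G$. We may assume $|S|\le\epsilon m$ for a small constant $\epsilon$, since otherwise we are done. By expansion, $\Omega(m)$ edges of $G$ join $A$ to $B$. As $G$ is cubic, they include an induced matching $u_1v_1,\dots,u_sv_s$ of $G$ with $u_i\in A$, $v_i\in B$, and $s=\Omega(m)$.

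For $I\subseteq\{1,\dots,s\}$, make exactly the $u_i$ with $i\in I$ and the $v_i$ with $i\notin I$ false. This satisfies $\varphi$, so it extends to a model of $F$. Suppose that the extensions for $I$ and $I'$ agree on $S$, where $i\in I\setminus I'$. Taking the first on $A\cup S$ and the second on $B$ gives a model of $F$ that falsifies $u_i\vee v_i$, a contradiction. Hence $2^{|S|}\ge2^s$, and $t=\Omega(m)=\Omega(\sqrt N)$. ∎

## 5 Consequences of the Classification

The same constructions locate the boundary of the second level of the polynomial hierarchy and the boundary of fixed-parameter tractability.

**Theorem 2 (Second level).** *Let $\mu$ be a width measure, and consider disjunctive programs given with a decomposition of $\mu$-width at most $k$. If $\mu$ admits ⟨0p0⟩ or ⟨0h0⟩, consistency is $\Sigma_2^P$-complete for some $k$. Otherwise it is in NP for every $k$.*

*Proof.* For hardness, take an arbitrary program and build one layer per rule. Each layer has a copy of every atom, one per cell, and contains its rule as a hub. For copies $a,a'$ of an atom in consecutive layers, add $a\leftarrow a'$ and $a'\leftarrow a$. All copies agree in every model of every reduct, so consistency is preserved. Placing each new rule in the cell of its head gives blocks ⟨0p0⟩. Placing it in the cell of its body gives blocks ⟨0h0⟩. The claim follows from Lemma 6 and [7].

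For membership in NP, guess a model $M$. Take the rules whose bodies are true in $M$, read them as clauses restricted to the atoms of $M$, and add the clause $\bigvee_{a\in M}\neg a$. This CNF is unsatisfiable exactly if $M$ is an answer set. Apart from the last clause, it comes from a submatrix without n. So its cut matrices in the restricted decomposition have bounded induced matchings, wherever the last clause is attached. Theorem 1(a) for the measure mim decides it in polynomial time. ∎

A pattern $\langle\alpha\beta\gamma\rangle$ *occurs* in a class if it appears there in all sizes. For CNFs this means that it has no h, and for normal programs that $\alpha,\gamma\ne\mathrm h$. Every pattern occurs in disjunctive programs.

**Theorem 3 (Fixed-parameter tractability).** *Let $\mu$ be a width measure, and let $\mathcal C$ be the class of CNFs, normal programs, or disjunctive programs. Parameterize consistency by the $\mu$-width $k$ of a given decomposition. If $\mu$ admits a non-constant pattern that occurs in $\mathcal C$, the problem is W[1]-hard. Otherwise, the number of distinct rows of the cut matrices is bounded in terms of $k$, and the problem is solvable in time $f(k)\cdot N^{O(1)}$ for some function $f$.*

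The proof is given in Appendix B. For measures that ignore signs, Theorem 1 takes a simple form.

**Corollary 1 (Three kinds of matchings).** *Assume P ≠ NP, and let $\mu$ be a width measure that depends only on the positions of the non-zero entries. Consistency is polynomial for given decompositions of every fixed $\mu$-width if and only if a function of $\mu$ bounds*

- *mim, in the case of CNFs;*
- *urm, in the case of tight, normal, or HCF programs;*
- *mm, in the case of disjunctive programs.*

*In the last case, $\mu$-width and incidence treewidth are bounded on the same classes of programs.*

*Proof.* Write 1 for a non-zero entry. Ignoring signs, the only obstruction for CNFs is ⟨010⟩. The obstructions in the second case are ⟨010⟩ and ⟨110⟩. In the third case they include ⟨010⟩ and ⟨111⟩, and each of the others contains large all-one submatrices.

By Lemma 1(a) and (c), a family of matrices has unbounded mim, urm, or mm exactly if it contains arbitrarily large matrices from the respective list. So Theorem 1 gives the equivalence.

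Finally, by Kőnig's theorem, the non-zero entries of a matrix $A$ are covered by $\mathrm{mm}(A)$ rows and columns. By (W2) and (W3), a function of mm therefore also bounds $\mu$. ∎

**Corollary 2 (Clique-width).** *The answer sets of an HCF program whose unsigned incidence graph has clique-width at most $c$ can be counted in time $N^{O(c)}$, without a given decomposition. For disjunctive programs, consistency is NP-complete for every sufficiently large fixed $c$.*

*Proof.* The algorithm of Oum and Seymour [17] finds, in time $2^{O(c)}N^{O(1)}$, a decomposition whose cuts have GF(2)-rank $O(c)$. Triangular matrices have full rank, so Lemma 5 applies with $t=O(c)$.

The rank measure admits the disjunctive obstruction ⟨php⟩, but neither ⟨0p0⟩ nor ⟨0h0⟩. Bounded rank of all cuts implies bounded clique-width [17]. Now apply Theorems 1(b) and 2. ∎

**Corollary 3 (No width-aware reductions).** *Suppose that a width measure $\mu$ admits an obstruction of $\mathcal C$ but none of $\mathcal C'$. Then no polynomial-size translation from $\mathcal C$ to $\mathcal C'$ both preserves solutions up to auxiliary atoms and maps bounded $\mu$-width to bounded $\mu$-width.*

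*Proof.* Composing such a translation with Theorem 1(a) would give encodings of treewidth $O(\log N)$ for the instances of Theorem 1(b). ∎

## 6 Discussion, Conclusion, and Future Work

Under treewidth, SAT and the four classes of programs are all tractable. Over all cut-based width measures, they form four distinct levels: SAT, tight programs, normal and HCF programs, and disjunctive programs. The measures in the introduction separate consecutive levels. By Corollary 3, these separations hold unconditionally for polynomial-size translations that preserve solutions.

The classification also answers the question in the title of [11] within this framework. Assuming P ≠ NP, SAT is tractable and normal ASP is intractable under $\mu$ exactly if $\mu$ admits ⟨0h0⟩ or ⟨pp0⟩, but neither ⟨0p0⟩ nor ⟨0n0⟩.

Several questions remain. Beyond clique-width, our algorithms need the decomposition as input, and it would be useful to avoid this for urm. For arbitrary measures, the degree of the polynomial comes from Ramsey's theorem, although it is linear in the urm-width for HCF programs. Theorem 3 does not give the fixed-parameter boundary for tight or HCF programs. Finally, aggregates and parameters that are not defined by cuts lie outside our framework.

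## Appendix A: Proof of Lemma 1

(a) Color each pair $i<j$ by the triple $(A_{ji},A_{ii},A_{ij})$. Ramsey's theorem gives a monochromatic set of $m+1$ indices. Its first $m$ indices give the submatrix.

(b) Let $R_0$ suffice for (a), and start with a set $C$ of $4^{R_0}$ distinct columns. Choose a row that is not constant on $C$, and a most frequent symbol of this row on $C$. Choose a column of $C$ that has a different symbol in this row. Then keep in $C$ only the columns with the frequent symbol.

Each step keeps at least a quarter of the columns, so we can perform $R_0$ steps. The chosen rows and columns form a matrix with $A_{ii}\ne A_{ij}$ for all $i<j$. Apply (a).

(c) The even rows and odd columns give $\langle\alpha\alpha\gamma\rangle_m$. Reversing the order of the rows and the columns exchanges $\alpha$ and $\gamma$. ∎

## Appendix B: Proof of Theorem 3

*Tractability.* Suppose that $\mu$ admits no non-constant pattern that occurs in $\mathcal C$. By Lemma 1(b), the number of distinct columns of a cut matrix is bounded in terms of $k$. Hence so is the number $c$ of distinct rows.

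Every set $D_X(J)$ of Section 3.3 is a union of classes of equal rows. So all signals and all sets $Q_X$ can be listed, and their number depends only on $c$. The constraints along the decomposition are then solved bottom-up in time $f(k)\cdot N^{O(1)}$. For CNFs, omit the minimality check.

*Hardness.* If $\mu$ admits an obstruction of $\mathcal C$, Theorem 1(b) applies. Otherwise, by Lemma 1(c), $\mu$ admits a pattern $P$ that occurs in $\mathcal C$ and is clausal, ⟨nhn⟩, or ⟨hhn⟩.

We first show how to force two selectors $u,v$ in adjacent layers to have the same value. Selector atoms are guessed as in Section 4.3, and selector clauses are written as constraints. For CNFs, no guessing rules are needed.

If $P$ is clausal, use links in both directions, and guess the atoms $c_l$ as well. Write $R_j\vee v_j$ as the rule given by row $j$ of $P_m$, with $\neg v_j$ added to its body. Write all other clauses as constraints. Since every atom is guessed, the answer sets correspond to the satisfying assignments.

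If $P$ is ⟨nhn⟩ or ⟨hhn⟩, introduce atoms $c_l$ in the cells of $u$ without guessing them. Add constraints requiring that $c_l$ is true exactly if $l$ is the value of $u$. For each $j$, add the rule given by row $j$ of $P_m$, with $v_j,\neg v_{j+1}$ added to its body.

Suppose that $u$ has value $i$ and $v$ has value $j$. All these rules are satisfied, because each has $c_i$ in its head or negative body. The atom $c_i$ can be dropped from a model of the reduct unless entry $(j,i)$ of $P_m$ is h. That entry is h exactly if $i=j$ for ⟨nhn⟩, and exactly if $i\le j$ for ⟨hhn⟩. Using the construction in both directions again enforces equality.

Now let a graph on $\{1,\dots,m\}$ and a number $\kappa\ge2$ be an instance of Clique. Build one layer for each tuple $(s,t,a,b)$ with $1\le s<t\le\kappa$ such that $a$ and $b$ are equal or non-adjacent. Each layer has $\kappa$ selectors. Its only hub is a constraint forbidding that selector $s$ has value $a$ while selector $t$ has value $b$. Force corresponding selectors of consecutive layers to be equal.

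The result belongs to $\mathcal C$, has polynomial size, and is consistent exactly if the graph has a clique of size $\kappa$. It has a $(P,O(\kappa))$-layout. By Lemma 6, this is a parameterized reduction. ∎
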